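# When Is Doing Nothing Optimal in Convection-Cooling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stationary convection-cooling problem, one minimizes the variance of the temperature in a domain with cold walls, plus a penalty on the gradient of an incompressible no-slip velocity. We ask when the zero velocity is optimal. Let the domain be bounded and Lipschitz, in two or three dimensions, with connected boundary, and let the heat source be bounded, nonnegative and nonzero. We prove that the zero velocity is optimal for some control weight if and only if the domain is a ball and the source is radial about its center. On compact families of smooth domains of this kind with smooth positive sources, and for large weights, the gain from stirring is quadratic in the asymmetry, up to an arbitrarily small loss in the exponent of the lower bound. The sign of the source and the connectedness of the boundary are both needed. In particular, every closed analytic plane curve without self-intersections has thin annular neighborhoods in which rest is optimal for a suitable nonnegative source and large weights.

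**Keywords:** convection-cooling, bilinear control, radial symmetry, steady Euler flows, continuous Steiner symmetrization

## 1. Introduction

Stirring a heated fluid costs power, so the first decision in designing a cooling device is whether to stir at all. We study this decision in the model of He, Hu and Mu [1]. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected open set with Lipschitz boundary $\Gamma$. Given a heat source $f\in L^\infty(\Omega)$ and a velocity in

$$U_{\rm ad}=\{\mathbf v\in H^1_0(\Omega)^d:\ \nabla\cdot\mathbf v=0\},$$

the temperature $T_{\mathbf v}$ solves

$$-\kappa\Delta T_{\mathbf v}+\mathbf v\cdot\nabla T_{\mathbf v}=f\quad\text{in }\Omega,\qquad T_{\mathbf v}|_\Gamma=0 .$$

With $\langle\cdot\rangle$ the average over $\Omega$ and $\gamma>0$ the control weight, the problem is to minimize

$$J(\mathbf v)=\frac12\|T_{\mathbf v}-\langle T_{\mathbf v}\rangle\|_{L^2}^2+\frac\gamma2\|\nabla\mathbf v\|_{L^2}^2 .\tag{P}$$

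Existence of minimizers and optimality conditions are established in [1]. A time-dependent version and a divergence-free discretization are treated in [2, 3], and cooling by strong flows in [4].

The first experiment in [1] concerns a square with a nonnegative source, and leads its authors to suggest that "doing nothing" might be optimal when $\gamma$ is large. For which domains and sources is this exactly true? Since the source is an arbitrary function, one might expect every domain to admit such a source. That is indeed so if the variance is replaced by $\|T_{\mathbf v}\|_{L^2}^2$. For (P) the answer is different: **if $\Gamma$ is connected and $f\ge0$, $f\not\equiv0$, then $\mathbf v=0$ is optimal for some $\gamma$ if and only if $\Omega$ is a ball and $f$ is radial about its center.** Subtracting the mean imposes one scalar constraint on the adjoint state. We show that this constraint forces a pointwise Neumann condition, which makes the problem overdetermined.

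The closest result on stirring that we know is due to Iyer, Novikov, Ryzhik and Zlatoš [5]. For $f\equiv1$, they showed that the disc is the only simply connected planar domain in which the zero flow maximizes the peak temperature.

Our question is also related to ideal fluids. In the plane, optimality of $\mathbf v=0$ makes the adjoint state the stream function of a steady Euler flow with zero circulation. Hamel and Nadirashvili [6] and Wang and Zhan [7] proved that a simply connected domain is a disc if it carries a steady flow with constant boundary speed and a single interior stagnation point; see also [8]. Gómez-Serrano, Park, Shi and Yao [9] and Fan, Wang and Zhan [10, 11] proved symmetry of steady flows with vorticity of one sign, in the plane or in a disc. In our problem the vorticity changes sign, the stagnation set is arbitrary, and no boundary speed is prescribed. Our last step uses Brock's continuous Steiner symmetrization [12], which was applied in [10, 11] to equations that are semilinear only piecewise. The new ingredient is the analysis of level surfaces that makes it applicable.

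Section 2 reduces the question to a condition on the conductive state. Section 3 proves the symmetry theorem. Section 4 bounds the gain from stirring in terms of the asymmetry, for compact families of smooth data with connected boundary and positive source. Section 5 shows that symmetry fails if sinks or holes are allowed, and Section 6 lists what remains open.

The scaling in [1, Lemma 4.1] reduces the parameters $(\kappa,\gamma)$ to $(1,\gamma\kappa^4)$, so we take $\kappa=1$. The letters $c,C$ stand for positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Optimality of the Zero Control

From now on, $T$ and $q$ denote the state and the adjoint state at $\mathbf v=0$:

$$-\Delta T=f,\qquad -\Delta q=T-m,\qquad m=\langle T\rangle,\qquad T|_\Gamma=q|_\Gamma=0 .\tag{2.1}$$

By elliptic regularity, $T,q\in H_0^1(\Omega)\cap C(\overline\Omega)$, $T\in C^1(\Omega)$ and $q\in C^3(\Omega)$. Set

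$$G=\sup\Big\{\int_\Omega q\,\mathbf h\cdot\nabla T\,dx:\ \mathbf h\in U_{\rm ad},\ \|\nabla\mathbf h\|_{L^2}\le1\Big\}.$$

**Lemma 2.1.** *There is $\gamma_0=C\|f\|_{L^2}^2$, with $C$ depending only on an upper bound for $\operatorname{diam}\Omega$, such that for all $\mathbf v\in U_{\rm ad}$,*

$$\Big|J(\mathbf v)-J(0)+\int_\Omega q\,\mathbf v\cdot\nabla T\,dx-\frac\gamma2\|\nabla\mathbf v\|_{L^2}^2\Big|\le\frac{\gamma_0}2\|\nabla\mathbf v\|_{L^2}^2 .\tag{2.2}$$

*Consequently,*

$$\frac{G^2}{2(\gamma+\gamma_0)}\le J(0)-\min J\le\frac{G^2}{2(\gamma-\gamma_0)},\tag{2.3}$$

*where the first inequality holds for all $\gamma>0$ and the second for $\gamma>\gamma_0$.*

*Proof.* The function $\theta=T_{\mathbf v}-T$ solves $-\Delta\theta+\mathbf v\cdot\nabla\theta=-\mathbf v\cdot\nabla T$. Testing with $\theta$ and using $H_0^1\subset L^4$ gives $\|\nabla\theta\|_{L^2}\le C\|f\|_{L^2}\|\nabla\mathbf v\|_{L^2}$. Testing with $q$ gives

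$$\int_\Omega(T-m)\theta=-\int_\Omega q\,\mathbf v\cdot\nabla T+\int_\Omega\theta\,\mathbf v\cdot\nabla q .$$

Hence the expression inside the absolute value in (2.2) equals $\int_\Omega\theta\,\mathbf v\cdot\nabla q+\frac12\|\theta-\langle\theta\rangle\|_{L^2}^2$. Since $\|\nabla q\|_{L^2}\le C\|f\|_{L^2}$, this proves (2.2). Minimizing the two resulting quadratic bounds for $J(\mathbf v)$ gives (2.3). ∎

**Definition 2.2.** A source $f\not\equiv0$ is *resting* in $\Omega$ if $G=0$.

In particular, $f$ is resting whenever $q\nabla T$ is a gradient.

**Theorem 2.3.** *For $f\not\equiv0$, the following are equivalent:*

1. *$f$ is resting;*
2. *$\mathbf v=0$ is a local minimizer of (P) for some $\gamma>0$;*
3. *$\mathbf v=0$ is the unique global minimizer for every $\gamma>\gamma_0$.*

*They imply*

$$\nabla q\wedge\nabla T=0\quad\text{in }\Omega .\tag{2.4}$$

*Proof.* The equivalence follows from (2.2). For $\varphi\in C_c^\infty(\Omega)$ and $\mathbf h=(\partial_j\varphi)\mathbf e_i-(\partial_i\varphi)\mathbf e_j\in U_{\rm ad}$, integration by parts gives

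$$\int_\Omega q\,\mathbf h\cdot\nabla T=\int_\Omega\varphi\,(\partial_iq\,\partial_jT-\partial_jq\,\partial_iT).\tag{2.5}$$

Thus $G=0$ implies (2.4). ∎

## 3. Rigidity of Resting Sources

Until Theorem 3.5, we assume that $\Gamma$ is connected, that $f\ge0$ and $f\not\equiv0$, and that (2.4) holds. Then $T$ is superharmonic and positive in $\Omega$, and $\mathbb R^d\setminus\Omega$ is connected.

### 3.1. Level Surfaces of the Adjoint State

Since $q\in C^3(\Omega)$ and $d\le3$, Sard's theorem shows that almost every number is a regular value of $q$. A *sheet* is a connected component of $\{q=s\}$, where $s\ne0$ is a regular value. By the coarea formula, the sheets cover almost all of the open set

$$\mathcal O=\{x\in\Omega:\nabla q(x)\ne0\}.$$

A sheet $\Sigma$ is a compact connected hypersurface in $\Omega$. By the Jordan–Brouwer theorem, it is the boundary of a bounded domain $D_\Sigma$. The set $\mathbb R^d\setminus\Omega$ is connected, unbounded and disjoint from $\Sigma$, so $\overline{D_\Sigma}\subset\Omega$.

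By (2.4), $T$ equals a constant $t_\Sigma$ on $\Sigma$. The strong minimum principle leaves two possibilities:

- **(A)** $T\equiv t_\Sigma$ in $D_\Sigma$, and then $\nabla T=0$ on $\Sigma$;
- **(B)** $T>t_\Sigma$ in $D_\Sigma$, and then $D_\Sigma$ is a component of $\{T>t_\Sigma\}$.

Call $\Sigma$ *positive* if $\nabla q$ points into $D_\Sigma$, and *negative* otherwise. The divergence theorem gives

$$\operatorname{sgn}(\Sigma)\int_\Sigma|\nabla q|\,dS=\int_{D_\Sigma}(T-m)\,dx .\tag{3.1}$$

In particular, $t_\Sigma<m$ on every negative sheet. We also note that

$$\Sigma_1\subset D_{\Sigma_2}\ \text{ and }\ \Sigma_2\subset D_{\Sigma_1}\ \text{ cannot both hold},\tag{3.2}$$

since $D_{\Sigma_1}\cup D_{\Sigma_2}$ would then be bounded, open and closed.

**Lemma 3.1.** *The set $\mathcal O$ is a disjoint union of open sets $\mathcal O_+$ and $\mathcal O_-$, which contain the positive and the negative sheets, respectively.*

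*Proof.* Each point of $\mathcal O$ has a neighborhood $N$ with coordinates $(s,x')\in I\times B'$, where $s=q$, $I$ is an interval and $B'$ is a ball. By (2.4), $T=g(q)$ in $N$ for some function $g$. The sheets are dense in $\mathcal O$, so it suffices to show that all sheets meeting $N$ have the same sign. Let $\Sigma_1,\Sigma_2$ be two of them, at levels $s_1<s_2$.

Suppose that $\Sigma_1$ is positive and $\Sigma_2$ is negative. Then $\Sigma_2$ meets $D_{\Sigma_1}$, and therefore lies in it by connectedness. Likewise $\Sigma_1\subset D_{\Sigma_2}$, contrary to (3.2).

Suppose that $\Sigma_1$ is negative and $\Sigma_2$ is positive. Then $N\cap\{q<s_1\}\subset D_{\Sigma_1}$ and $N\cap\{q>s_2\}\subset D_{\Sigma_2}$. Thus $g(s)\ge g(s_1)$ for $s<s_1$, and $g(s)\ge g(s_2)$ for $s>s_2$. It follows that $T$ attains its infimum over $N$, so it equals a constant $t$ there. Both sheets are then of type (A), and (3.1) gives both $t<m$ and $t>m$, a contradiction. ∎

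The next lemma is where we use that $m$ is the mean of $T$.

**Lemma 3.2.** *We have*

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{\Omega\cap\{T<\varepsilon\}}|\nabla q|\,|\nabla T|\,dx=0 .$$

*Proof.* Fix $x_0\in\Omega$. For $0<t<T(x_0)$, let $\Omega_t$ be the component of $\{T>t\}$ containing $x_0$. Since $\Omega$ is connected and $T>0$, these sets increase to $\Omega$ as $t\downarrow0$.

Let $S$ be the set of points that lie on a sheet and satisfy $\nabla T\ne0$. The integrand vanishes almost everywhere outside $S$. The set $S\cap\{T=t\}$ is covered by sheets of type (B), and these bound distinct components $D$ of $\{T>t\}$. By (3.1),

$$\int_{S\cap\{T=t\}}|\nabla q|\,dS\le\sum_D\Big|\int_D(T-m)\Big|\le2\int_{\Omega\setminus\Omega_t}|T-m| .$$

For $D=\Omega_t$ we used $\int_\Omega(T-m)=0$. The right side tends to zero with $t$, and the coarea formula for $T$ finishes the proof. ∎

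**Lemma 3.3.** *Every sheet is positive, and $q\ge0$. For each regular value $s>0$, the boundary of each component of $\{q>s\}$ is a single sheet. Moreover, the extension of $q$ by zero lies in $C^1(\mathbb R^d)$ and satisfies*

$$-\Delta q=\omega:=(T-m)\mathbf 1_\Omega\quad\text{in }\mathbb R^d .\tag{3.3}$$

*Proof.* The cutoff $\beta_\varepsilon=\min\{1,(2T/\varepsilon-1)_+\}$ is Lipschitz, has compact support in $\Omega$, and tends to $1$ in $\Omega$. By Lemma 3.2,

$$\int_\Omega|\nabla q|\,|\nabla\beta_\varepsilon|\to0 .\tag{3.4}$$

By Lemma 3.1, $\nabla q$ vanishes on $\Omega\cap\partial\mathcal O_-$. Hence the field $\mathbf 1_{\mathcal O_-}\nabla q$ is locally Lipschitz in $\Omega$, with divergence $(m-T)\mathbf 1_{\mathcal O_-}$ almost everywhere. Testing with $\beta_\varepsilon$ and using (3.4) gives

$$\int_{\mathcal O_-}(m-T)=0 .$$

Almost every point of $\mathcal O_-$ lies on a negative sheet, where $T<m$. So the open set $\mathcal O_-$ is empty.

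If $q$ were negative somewhere, we could choose a regular value $s<0$ with $\{q<s\}\ne\emptyset$. A point of $\{q\le s\}$ farthest from the origin would lie on a negative sheet. Thus $q\ge0$.

Let $E$ be a component of $\{q>s\}$, with $s>0$ regular. Each sheet $\Sigma\subset\partial E$ is positive, so $E\subset D_\Sigma$. Two such sheets would violate (3.2).

Finally, test the equation for $q$ with $\varphi\beta_\varepsilon$, where $\varphi\in C_c^\infty(\mathbb R^d)$. By (3.4), the limit is (3.3). Since $\omega$ is bounded, $q\in C^1(\mathbb R^d)$. ∎

### 3.2. Radial Symmetry

We use the following facts from Brock [12]; a planar summary is given in [11, Section 2]. For each direction, continuous Steiner symmetrization is a family of maps $E\mapsto E^\tau$, $\tau\ge0$, on sets of finite measure, preserving measure and inclusion. For a nonnegative function $u$, it defines $u^\tau$ by $\{u^\tau>s\}=\{u>s\}^\tau$ for $s>0$.

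- **(S1)** If $u\ge0$ is $L$-Lipschitz and supported in $B_R(0)$, then so is $u^\tau$. Moreover, $\|u^\tau-u\|_{L^\infty}\le LR\tau$ and $\|\nabla u^\tau\|_{L^2}\le\|\nabla u\|_{L^2}$.
- **(S2)** [12, Theorems 6.1 and 6.2] Let $0\le u\in C_c^1(\mathbb R^d)$. Suppose that $\|\nabla u\|_{L^2}^2-\|\nabla u^\tau\|_{L^2}^2=o(\tau)$ as $\tau\downarrow0$, for every direction. Then $\{\nabla u\ne0\}$ is a countable disjoint union of annuli $\{r_k<|x-z_k|<R_k\}$, with $r_k\ge0$. On each of them, $u$ is a decreasing function of $|x-z_k|$.

**Lemma 3.4.** *The function $q$ satisfies the hypothesis of (S2).*

*Proof.* Fix a direction. By (S1), convexity and (3.3),

$$0\ge\|\nabla q^\tau\|_{L^2}^2-\|\nabla q\|_{L^2}^2\ge2\int\omega\,(q^\tau-q)=2\int_0^\infty I_\tau(s)\,ds,$$

where $E_s=\{q>s\}$ and $I_\tau(s)=\int\omega\,(\mathbf 1_{E_s^\tau}-\mathbf 1_{E_s})$. By (S1), there is $K$ such that

$$E_s^\tau\,\triangle\,E_s\subset\{|q-s|\le K\tau\}.\tag{3.5}$$

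Fix a regular value $s>0$. The components $F_1,\dots,F_n$ of $E_s$ have disjoint closures. Applying (S1) to $(1-\operatorname{dist}(\cdot,F_j))_+$ shows that $F_j^\tau$ lies within distance $C\tau$ of $F_j$. For small $\tau$, the sets $F_j\cup F_j^\tau$ are therefore disjoint. The sets $F_j^\tau$ lie in $E_s^\tau$ and have the same total measure, so they fill it up to a null set.

By Lemma 3.3, $\omega$ equals a constant $\omega_j$ on $\partial F_j$. Hence

$$I_\tau(s)=\sum_j\int(\omega-\omega_j)(\mathbf 1_{F_j^\tau}-\mathbf 1_{F_j}).$$

By (3.5), the $j$th integrand is supported within distance $C_s\tau$ of $\partial F_j$, where $\omega$ is $C^1$. Thus $I_\tau(s)/\tau\to0$ for almost every $s$.

To integrate this limit, let $\nu$ be the image of $|\omega|\,dx$ under $q$. We have $\nabla q=0$ almost everywhere on the preimage of a null set, and $\omega=0$ almost everywhere on $\{\nabla q=0\}$. So $\nu$ is absolutely continuous. By (3.5),

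$$|I_\tau(s)|/\tau\le\nu([s-K\tau,s+K\tau])/\tau ,$$

and the right side converges in $L^1(ds)$. The generalized dominated convergence theorem gives $\int_0^\infty I_\tau\,ds=o(\tau)$. ∎

**Theorem 3.5.** *Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain with connected boundary. Let $0\le f\in L^\infty(\Omega)$, $f\not\equiv0$. The following are equivalent:*

1. *$\mathbf v=0$ solves (P) for some $\gamma>0$;*
2. *condition (2.4) holds;*
3. *$\Omega$ is a ball and $f$ is radial about its center.*

*Proof.* In the radial case $q\nabla T$ is a gradient. By Theorem 2.3, it remains to show that (2) implies (3).

By Lemma 3.4, $\mathcal O$ is a disjoint union of annuli on which $q$ is radial. It is nonempty because $T$ is not constant. The annuli are the components of $\mathcal O$, so $\nabla q=0$ on their boundaries.

Take any one of them, $A=\{r<|x|<R\}$, placing its center at the origin. Since $\mathbb R^d\setminus\Omega$ is connected, $B_R\subset\Omega$. The function $T=m-\Delta q$ is radial in $A$. It is not identically $m$ there, because $q$ is nonconstant in $A$ and $\nabla q=0$ on $\partial A$.

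By the divergence theorem, $T$ has mean $m$ over $B_R$. If $r>0$, it also has mean $m$ over $B_r$. The spherical means of a superharmonic function are nonincreasing, so they would all equal $m$, which we have just excluded. Hence every annulus is a punctured ball. Moreover, $T$ is radial, nonincreasing and nonconstant in $B_R$, so its value $t$ on $\partial B_R$ satisfies $t<m$.

Suppose $t>0$. Then $\overline{B_R}\subset\Omega$, and on $\partial B_R$ we have $\nabla q=0$ and $\partial_r^2q=m-t>0$. So $\mathcal O$ contains a collar $\{R<|x|<R+\varepsilon\}$. This collar lies in another of the punctured balls. By convexity, that punctured ball meets $A$, a contradiction.

Therefore $t=0$ and $\partial B_R\subset\Gamma$. Since $\Omega$ is connected, $\Omega=B_R$, and $f=-\Delta T$ is radial. ∎

**Corollary 3.6.** *Suppose that $\Gamma$ is connected and $\Omega$ is not a ball. For each $K\ge1$ there is $c=c(\Omega,K)>0$ such that*

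$$\min J\le J(0)-\frac{c}{1+\gamma}$$

*for all $\gamma>0$ and all sources with $0\le f\le K$ and $\langle f\rangle=1$.*

*Proof.* These sources form a weakly compact subset of $L^2(\Omega)$. Weak convergence of $f$ implies strong convergence of $T$ and $q$ in $H^1_0(\Omega)$, and hence convergence of $G$. By Theorem 3.5, $G$ has a positive minimum on this set. Now apply (2.3). ∎

In particular, doing nothing is not optimal for any $\gamma$ in the first three examples of [1].

**Remark 3.7.** For $d=2$, condition (2.4) is the steady Euler equation for the stream function $q$. Consider a nonzero steady flow with stream function in $H^1_0(\Omega)$, in a bounded Lipschitz domain with connected boundary. Suppose that its vorticity $\omega\in H^1(\Omega)$ is constant on $\Gamma$, that $\Delta\omega$ is bounded and of one sign, and that $\int_\Omega\omega=0$. Applying Theorem 3.5 to $T=\pm(\omega-\omega|_\Gamma)$ shows that $\Omega$ is a disc and the flow is circular.

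## 4. Stability Estimates

Extend $T$ by zero and define the *asymmetry*

$$\alpha=\inf_U\|T-U\|_{L^\infty(\mathbb R^d)},$$

where $U$ ranges over continuous functions that are radial about some point.

Let $\mathcal K$ be a family of pairs $(\Omega,f)$ with $\Gamma$ smooth and connected, $f\in C^\infty(\overline\Omega)$ and $\min f>0$. We call $\mathcal K$ *compact* if every sequence in it has a subsequence converging to some $(\Omega_*,f_*)\in\mathcal K$ in the following sense. There are diffeomorphisms $\Phi_n:\overline{\Omega_*}\to\overline{\Omega_n}$ with $\Phi_n\to\mathrm{id}$ and $f_n\circ\Phi_n\to f_*$ in $C^\infty$.

**Theorem 4.1.** *Let $\mathcal K$ be compact and let $\eta>0$. There are constants $c(\mathcal K,\eta)>0$ and $C(\mathcal K)$ such that, for all pairs in $\mathcal K$ and all $\gamma\ge2\gamma_0$,*

$$c\,\frac{\alpha^{2+\eta}}\gamma\le J(0)-\min J\le C\,\frac{\alpha^2}\gamma .$$

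*Proof.* By (2.3), it suffices to prove $c\alpha^{1+\eta}\le G\le C\alpha$ for every small $\eta>0$. By compactness, it is enough to do so for large $n$ along a convergent sequence, with constants independent of $n$. We omit the index $n$.

*Step 1: reduction to a radial limit.* Schauder estimates show that $T$ and $q$ converge smoothly to $T_*$ and $q_*$. Put $\rho=\|\nabla q\wedge\nabla T\|_{L^\infty}$. By (2.5), $\|\nabla q\wedge\nabla T\|_{H^{-2}}\le CG$. Interpolation with the uniform $C^k$ bounds gives

$$\rho\le C_\eta G^{1-\eta}.\tag{4.1}$$

If $\|T-U\|_{L^\infty}<\frac13\max T$, then the sphere about the center of $U$ through a maximum point of $T$ lies in $\Omega$. The centers of good approximations are therefore bounded, and $\alpha=0$ only if $T$ is radial.

If $T_*$ is not radial, then $\alpha$ stays between positive constants. So does $G$, by Theorem 3.5 and (4.1). We may thus assume that $\Omega_*$ is a ball and $T_*$ is radial.

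Choose any origin tending to the center of $\Omega_*$. Let $B=B_R$ be the largest ball about it contained in $\Omega$. Denote spherical means by a bar, and set

$$\vartheta=T-\bar T,\qquad\phi=q-\bar q,\qquad\text{so that}\quad-\Delta\phi=\vartheta\ \text{ in }B .$$

Since $\partial B$ touches $\Gamma$, we have $T\le2\|\vartheta\|_{L^\infty}$ on $\partial B$. Also $\partial_rT\le-c$ in $\Omega\setminus B$ for large $n$. Hence

$$T\le2\|\vartheta\|_{L^\infty}\ \text{ in }\Omega\setminus B,\qquad\Omega\subset B_{R+C\|\vartheta\|_{L^\infty}} .\tag{4.2}$$

*Step 2: the upper bound.* Choose $U$ with $\|T-U\|_{L^\infty}\le2\alpha$ and use its center as the origin. These centers tend to the unique center of symmetry of $T_*$. We have $|\vartheta|\le4\alpha$, so (4.2) gives $|q|\le C\alpha$ on $\overline\Omega\setminus B$. The maximum principle then gives $|\phi|\le C\alpha$ in $B$.

Thus the radial Lipschitz function $\hat q=\bar q(\min\{r,R\})$ is within $C\alpha$ of $q$. For $\mathbf h\in U_{\rm ad}$ with $\|\nabla\mathbf h\|_{L^2}\le1$,

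$$\int q\,\mathbf h\cdot\nabla T=-\int T\,\mathbf h\cdot\nabla\hat q+O(\alpha)=-\int U\,\mathbf h\cdot\nabla\hat q+O(\alpha).$$

The last integral vanishes because $U\nabla\hat q$ is a gradient. So $G\le C\alpha$.

*Step 3: linearization.* The center of $\Omega_*$ is a nondegenerate critical point of $q_*$, since $T_*>\langle T_*\rangle$ there. We now take the nearby critical point of $q$ as the origin. Put

$$\delta=\|\phi\|_{C^3(\overline B)},\qquad\varepsilon=\rho+\delta^2,\qquad\psi=-\bar q'.$$

Then $\delta\to0$, and $\phi$ is bounded in every $C^k(\overline B)$. Integrating (2.1) over balls gives

$$-\bar T'(r)=\frac rd\langle f\rangle_{B_r}\asymp r,\qquad\psi(r)=\frac rd\big(\langle T\rangle_{B_r}-m\big).$$

By (4.2), the number $\langle T\rangle_B-m=|B|^{-1}\int_{\Omega\setminus B}(m-T)$ lies in $[0,C\delta]$. Also $-\frac{d}{dr}\langle T\rangle_{B_r}\asymp r$. Therefore

$$\psi(r)\asymp r\,(R-r+\psi(R)),\qquad0\le\psi(R)\le C\delta .\tag{4.3}$$

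Differentiating the equation for $\bar q$ gives

$$\psi''+\frac{d-1}r\psi'-\frac{d-1}{r^2}\psi=\bar T'.\tag{4.4}$$

Let $\nabla_S$ be the gradient tangential to spheres, and let $e=\psi\vartheta+\bar T'\phi$. Then

$$\partial_rq\,\nabla_ST-\partial_rT\,\nabla_Sq=-\nabla_Se+O(\delta^2).$$

Since $e$ has zero mean on each sphere, this and (4.3) give

$$|e|\le C\varepsilon r\ \text{ in }B,\qquad|\phi|\le C\varepsilon\ \text{ on }\partial B .\tag{4.5}$$

Write $\phi=\phi_1+\phi_2$, where $\phi_1$ is the projection onto spherical harmonics of degree one, and split $\vartheta$ and $e$ in the same way. This projection is an average over the orthogonal group with a bounded weight. It therefore commutes with $\Delta$ and preserves the bounds above up to constants.

*Step 4: the lower bound.* Along each ray, (4.4) gives

$$\big(r^{d-1}\psi^2(\phi_1/\psi)'\big)'=-r^{d-1}e_1 .$$

Since $\nabla q(0)=0$, we have $\phi_1/\psi\to0$ as $r\to0$. Integrating twice and using (4.3) and (4.5),

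$$|\phi_1|\le C\varepsilon\,\psi(r)\int_0^r\frac{ds}{(R-s+\psi(R))^2}\le C\varepsilon .\tag{4.6}$$

Set $V=-\bar T'/\psi>0$. For $u\in C^1[0,R]$ vanishing at both ends, (4.4) implies

$$\int_0^R\Big(u'^2+\frac{d-1}{r^2}u^2-Vu^2\Big)r^{d-1}dr=\int_0^R\psi^2\big((u/\psi)'\big)^2r^{d-1}dr\ge0 .$$

The boundary terms vanish by (4.3). Apply this on each ray to $u=\phi_2-(r/R)\,\phi_2|_{\partial B}$. By (4.5), $\vartheta_2/V=\phi_2+O(\varepsilon)$, so

$$Vu^2\ge2u\vartheta_2-\vartheta_2^2/V\ge\phi_2\vartheta_2-C\delta\varepsilon .$$

Since $|\phi_2|\le C\delta r$, we obtain

$$\int_B\phi_2\vartheta_2\le\int_B\Big(|\partial_r\phi_2|^2+\frac{d-1}{r^2}\phi_2^2\Big)+C\varepsilon(\delta+\varepsilon).$$

On the other hand, $\phi_2$ contains only harmonics of degree at least two. Green's formula and (4.5) give

$$\int_B\phi_2\vartheta_2\ge\int_B\Big(|\partial_r\phi_2|^2+\frac{2d}{r^2}\phi_2^2\Big)-C\delta\varepsilon .$$

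These two inequalities and (4.6) yield $\|\phi\|_{L^2}^2\le C\varepsilon(\delta+\varepsilon)$.

Interpolation gives $\delta^{2+\eta}\le C_\eta\|\phi\|_{L^2}^2$. Whether or not $\varepsilon\le\delta$, it follows that $\delta^{1+\eta}\le C_\eta(\rho+\delta^2)$. For $\eta<1$ and large $n$, the last term can be absorbed. Finally, taking $U=\bar T(\min\{r,R\})$ and using (4.2) shows that $\alpha\le C\delta$. By (4.1), $\alpha^{1+\eta}\le C_\eta G^{1-\eta}$. As $\eta$ is arbitrarily small, the theorem follows. ∎

## 5. Non-Radial Resting Sources

### 5.1. The Role of the Mean and of the Sign

**Example 5.1.** If the variance in (P) is replaced by $\|T_{\mathbf v}\|_{L^2}^2$, Section 2 holds with $m=0$. Let $f>0$ be a first Dirichlet eigenfunction of $\Omega$. Then $q$ is a multiple of $T$, so rest is optimal for large $\gamma$ in every domain. On the unit square, this is the source in the first example of [1].

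**Example 5.2.** For (P) itself, every domain has a resting source that changes sign. Let $T$ maximize $\|T-\langle T\rangle\|_{L^2}/\|\nabla T\|_{L^2}$ over nonzero functions in $H_0^1(\Omega)$. Then $-\Delta T=\lambda(T-m)$ for some $\lambda>0$. The source $f=\lambda(T-m)$ is bounded, and $q=T/\lambda$, so $q\nabla T$ is a gradient.

### 5.2. Domains with a Hole

When $\Gamma$ has two components, the fluxes of $q$ through them can cancel without vanishing. We use this to construct nonnegative resting sources near a prescribed hypersurface.

Elgindi, Huang, Said and Xie [13, Theorem 4.12] constructed local steady Euler flows near an arbitrary analytic Jordan curve. Here we must also satisfy the Dirichlet conditions, the condition on the mean and the sign of $f$. We use a decreasing radius of analyticity, as in the abstract Cauchy–Kovalevskaya theorem [14].

We start with a one-dimensional profile. On $[0,4]$, let

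$$\Theta(y)=1-(1-y/2)_+^3-(y-3)_+^3 .$$

This $C^2$ function vanishes at the endpoints, equals $1$ on $[2,3]$, satisfies $-\Theta''\ge|\Theta'|$, and has mean $\mu=13/16$. Let $Q_0''=\mu-\Theta$ with $Q_0(0)=Q_0(4)=0$. Direct integration gives

$$Q_0'(0)=Q_0'(4)=-\tfrac7{80},\qquad Q_0'(2)=\tfrac3{80},\qquad Q_0'(3)=-\tfrac{12}{80}.$$

The function $Q_0'$ is concave on $[0,2]$, affine on $[2,3]$ and convex on $[3,4]$. It therefore has exactly two zeros, both simple: one at some $y_0\in(0,2)$ and one at $11/5$.

Choose a smooth function $\chi$ equal to $1$ on $[0,2]$, equal to $-1$ on $[3,4]$, and with the sign of $Q_0'$ on $[2,3]$. Choose $0\le b\in C_c^\infty(2,3)$ with $b(11/5)>0$. Then

$$k=\chi Q_0'+b$$

vanishes only at $y_0$, and $|k(y)|\asymp|y-y_0|$.

Fix $w_0>0$ and put $w(y)=w_0(5-|y-y_0|)$. Let $\mathcal A$ be the Banach algebra of continuous real functions on $[0,4]\times\mathbb T^{d-1}$ with finite norm

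$$\|g\|_{\mathcal A}=\sum_{j\in\mathbb Z^{d-1}}\sup_y e^{|j|w(y)}|\hat g_j(y)| .$$

Here $\hat g_j$ are the Fourier coefficients in $\sigma\in\mathbb T^{d-1}$. Let $\mathcal X$ be the Banach space of $C^2$ functions whose derivatives of order at most two lie in $\mathcal A$, and which satisfy $u=u_y=0$ at $y=y_0$.

**Lemma 5.3.** *The maps $u\mapsto u_y/k$ and $u\mapsto u_{\sigma_i}/k$ are bounded from $\mathcal X$ to $\mathcal A$. The operator*

$$\mathcal Lu=k^{-1}\big((ku)_{yy}+\chi\Theta'u\big)$$

*is an isomorphism from $\mathcal X$ onto $\mathcal A$.*

*Proof.* Suppose $|\hat g_j|\le g_je^{-|j|w}$. Since $w$ decreases linearly away from $y_0$,

$$\Big|\int_{y_0}^y|\hat g_j(s)|\,ds\Big|\le Cg_j\,e^{-|j|w(y)}\min\Big\{|y-y_0|,\frac1{1+|j|}\Big\}.\tag{5.1}$$

Taking $g=u_{yy}$ and $g=u_{y\sigma_i}$ proves the first assertion.

We have $\mathcal Lu=u_{yy}+2(k'/k)u_y+pu$, where $p=(k''+\chi\Theta')/k$ is continuous and vanishes on $[0,2]$. So $\mathcal L$ is bounded. For each Fourier mode, the equation $\mathcal Lu=g$ is the Volterra equation

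$$\hat u_j'(y)=\int_{y_0}^y\frac{k(s)^2}{k(y)^2}\,(\hat g_j-p\hat u_j)(s)\,ds,\qquad\hat u_j(y_0)=0 .$$

Its kernel is bounded and independent of $j$. It has a unique solution, which is $C^2$, and Gronwall's inequality gives $|\hat u_j'(y)|\le C\big|\int_{y_0}^y|\hat g_j|\big|$.

By (5.1), the functions $u_y$, $u_y/k$ and $u_{y\sigma_i}$ have norm at most $C\|g\|_{\mathcal A}$. A second application of (5.1) bounds $u$ and its $\sigma$-derivatives up to order two. The equation then bounds $u_{yy}$. ∎

**Theorem 5.4.** *Let $M$ be the image of a real-analytic embedding $X:\mathbb T^{d-1}\to\mathbb R^d$, that is, an analytic Jordan curve if $d=2$ or an analytic torus if $d=3$. Every neighborhood of $M$ contains a domain $\Omega\supset M$, bounded by two analytic normal graphs over $M$, that has a nonnegative resting source $f\in C(\overline\Omega)$.*

*Proof.* Let $\mathbf n$ be a unit normal to $M$. In the coordinates $x=X(\sigma)+\varepsilon\xi\,\mathbf n(\sigma)$,

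$$\varepsilon^2\Delta=\partial_\xi^2+\varepsilon H\partial_\xi+\varepsilon^2\big(a^{ij}\partial_{\sigma_i}\partial_{\sigma_j}+a^i\partial_{\sigma_i}\big).$$

The coefficients are analytic in $(\varepsilon\xi,\sigma)$. If $w_0$ is small, they are convergent power series in $\varepsilon\xi$ with coefficients in $\mathcal A$.

*Step 1: the adjoint equation.* Fix $0\le Q_1\in C_c^\infty(3,4)$, $Q_1\not\equiv0$. For small $u\in\mathcal X$ and $\lambda\in\mathbb R$, introduce a coordinate $y\in[0,4]$ and functions $T,Q$ by

$$\xi=y-y_0+\chi u,\qquad T=\Theta(y),\qquad Q=Q_0+\lambda Q_1-bu .$$

Let $\Omega=\{0<y<4\}$. This domain contains $M=\{y=y_0\}$. Its boundary consists of two analytic graphs, on which $T=Q=0$. We want to solve $\mathcal F=0$, where

$$\begin{aligned}\mathcal F(u,\lambda,\varepsilon)&=k^{-1}\big(\varepsilon^2\Delta Q+\Theta-\mu\big)\\&=Q_0''\,\frac{|\varepsilon\nabla y|^2-1}{k}+\frac{Q_0'}{k}\,\varepsilon^2\Delta y+\frac{\varepsilon^2\Delta(\lambda Q_1-bu)}{k}.\end{aligned}$$

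In the coordinates $(y,\sigma)$, the derivatives $\partial_\xi$ and $\partial_{\sigma_i}$ become $\xi_y^{-1}\partial_y$ and $\partial_{\sigma_i}-\xi_{\sigma_i}\xi_y^{-1}\partial_y$. The division by $k$ is harmless in all three terms. In the second, $Q_0'/k$ is continuous, and the third vanishes for $y\le2$. For the first, when $y\le2$,

$$|\varepsilon\nabla y|^2-1=\frac{\varepsilon^2a^{ij}u_{\sigma_i}u_{\sigma_j}-2u_y-u_y^2}{(1+u_y)^2},$$

so Lemma 5.3 applies.

Thus $\mathcal F$ is a smooth map from a neighborhood of zero in $\mathcal X\times\mathbb R^2$ to $\mathcal A$. It vanishes at zero. Since $Q_0'''=-\Theta'$, its derivative in $u$ there is

$$-k^{-1}\big(2Q_0''(\chi u)_y+Q_0'(\chi u)_{yy}+(bu)_{yy}\big)=-\mathcal Lu .$$

The implicit function theorem gives a continuous family of solutions $u(\lambda,\varepsilon)$ with $u(0,0)=0$. For $\varepsilon>0$, the function $q=\varepsilon^2Q$ then satisfies $-\Delta q=T-\mu$.

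*Step 2: the mean.* At $\varepsilon=0$, the equation is invariant under translations in $\sigma$. By uniqueness, $u$ is independent of $\sigma$, and $Q_{\xi\xi}=\mu-\Theta$. The function

$$\Lambda(\lambda,\varepsilon)=\varepsilon^{-1}\int_\Omega(\mu-T)\,dx$$

therefore extends continuously to $\varepsilon=0$, with $\Lambda(\lambda,0)=|M|\,[Q_\xi]_{y=0}^{y=4}$. Moreover, at $\varepsilon=0$,

$$\tfrac12\big[Q_\xi^2\big]_{y=0}^{y=4}=\int_0^4(\mu-\Theta)Q_y\,dy=\int_0^4\Theta'Q\,dy=\lambda\int_0^4\Theta'Q_1\,dy .$$

Here we used $\Theta'b=0$ and $\int_0^4\Theta'Q_0=\frac12[Q_0'^2]_0^4=0$. The last integral is nonzero, and both endpoint values of $Q_\xi$ are close to $-7/80$. So $\Lambda(\lambda,0)$ changes sign at $\lambda=0$.

Fix a small $\lambda_0>0$. For every sufficiently small $\varepsilon>0$, the intermediate value theorem gives $|\lambda|<\lambda_0$ with $\Lambda(\lambda,\varepsilon)=0$. For this choice $\mu=\langle T\rangle$, and $(T,q)$ solves (2.1) with the continuous source $f=-\Delta T\not\equiv0$.

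*Step 3: the source.* We have

$$\varepsilon^2f=-\Theta''\,|\varepsilon\nabla y|^2-\Theta'\,\varepsilon^2\Delta y .$$

If $\lambda_0$ and $\varepsilon$ are small, then $|\varepsilon\nabla y|^2\ge\frac12$ and $|\varepsilon^2\Delta y|\le\frac12$. Since $-\Theta''\ge|\Theta'|$, this gives $f\ge0$. Finally,

$$q\nabla T=\varepsilon^2(Q_0+\lambda Q_1)(y)\,\Theta'(y)\,\nabla y$$

is a gradient, so $f$ is resting. ∎

## 6. Conclusion

For a bounded, nonnegative, nonzero source in a Lipschitz container with connected boundary, stirring lowers the cost (P) at every control weight unless the container is a ball and the source is radial. On compact families of smooth data of this kind with positive source, the gain at large weights lies between $c\alpha^{2+\eta}/\gamma$ and $C\alpha^2/\gamma$. A sink or a hole can destroy the rigidity.

We have not determined whether the loss $\eta$ can be removed, which domains with holes admit a nonnegative resting source, or the smallest weight at which rest is optimal in the radial case.
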